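# Learning Smoothed Time-Varying and Terminating Hidden Markov Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a hidden Markov model in total variation distance from independent samples. In the worst case this is as hard as learning parity with noise. We show that an inverse polynomial random perturbation removes the hardness in two models.

In the first model, the parameters vary with time and the emission probabilities are perturbed independently at each time. The transitions are arbitrary, provided that every state has inverse polynomial probability at every time. In the second model, the parameters do not vary with time and the chain can stop. The emissions are arbitrary, and the start and transition probabilities are perturbed once.

In both models the running time is polynomial in all parameters, including the inverses of the perturbation size and the failure probability. We make no rank, separation or identifiability assumption, and the alphabet may be binary. The algorithm outputs a distribution that can be sampled and evaluated, rather than the parameters. Our main tool is a self-correcting form of the implicit moment method that Li and Liu introduced for Gaussian mixtures.

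## 1 Introduction

A hidden Markov model (HMM) produces a string $X_1\cdots X_n$ by running a Markov chain $S_1,\dots,S_n$ on $k$ hidden states and drawing each $X_t$ from a distribution determined by $S_t$. When the state never moves, we get a mixture model. For instance, a mixture of $k$ spherical Gaussians in $\mathbb R^n$ is an HMM in which state $i$ emits $N(\mu_{i,t},1)$ at time $t$.

Li and Liu [LL22] clustered such Gaussian mixtures in polynomial time at nearly optimal separation, where earlier algorithms had needed quasipolynomial time. They store a high-order moment tensor as a sequence of nested projections onto $k$-dimensional spaces. This format, known as a tensor train, is also the format of the law of an HMM. It is therefore natural to ask whether implicit moments can learn models whose hidden state moves.

In the worst case this is unlikely, because HMMs can encode parity with noise [KMR+94, MR06]. That hard instance is brittle, however. Its state is a running parity, and a slight dependence of the outputs on the state gives the parity away. Smoothed analysis [ST04] asks whether all hard instances are brittle in this sense.

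**The barrier at quasipolynomial conditioning.** Spectral algorithms need the laws of the future outputs, given the $k$ possible states, to be robustly linearly independent. A small perturbation does not provide this.

To see why, take binary outputs, length $n=\mathrm{polylog}(k)$, and emissions of bias at most $1/k$. Every Fourier coefficient of degree $s$ is then at most $k^{-s}$. There are fewer than $k$ coefficients of degree up to some $s=\Theta(\log k/\log\log k)$, so a nontrivial combination of the $k$ laws cancels all of them. These laws are thus linearly dependent up to error $k^{-\Omega(\log k/\log\log k)}$. A polynomial-time algorithm has to work without identifying the states, which leaves the following question.

> *Can an HMM over a fixed alphabet be learned in polynomial time after an inverse polynomial perturbation?*

### 1.1 Our Results

We answer yes for two standard forms of HMM. Throughout, $q\ge2$ is the number of output symbols.

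**Theorem 1.1 (informal, see Theorem 2.1 and Corollary 2.2).** *Take any HMM of length $n$, whose parameters may vary with time. Mix the start distribution and each transition distribution with the uniform distribution, at rate $\sigma$. Mix each emission distribution, at each time, with an independent uniformly random distribution, also at rate $\sigma$. With probability $1-\delta$, the result can be learned to total variation distance $\varepsilon$ in time $\mathrm{poly}(n,k,q,1/\sigma,1/\varepsilon,1/\delta)$.*

This perturbation moves the law by at most $2n\sigma$ in total variation. So every HMM is within inverse polynomial distance of one that is efficiently learnable. Some polynomial dependence on $1/\sigma$ should be expected. An efficient algorithm using $\mathrm{poly}(n,k,q)\cdot\sigma^{-1/2}$ samples would not notice a small enough perturbation, and so would solve the worst case.

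The second result needs no fresh randomness over time. It concerns HMMs with an end state, which define distributions over strings of varying length.

**Theorem 1.2 (informal, see Theorem 2.3).** *Take any time-homogeneous HMM with an end state. Leave its emissions unchanged, and perturb its start and transition probabilities once, independently, at rate $\sigma$. With probability $1-\delta$, the resulting distribution over strings can be learned to total variation distance $\varepsilon$ in time $\mathrm{poly}(k,q,1/\sigma,1/\varepsilon,1/\delta)$.*

The exponents are absolute constants, but they are enormous. We do not recover parameters. We also leave open the case of a time-homogeneous HMM that has no end state and is perturbed only once.

### 1.2 Our Techniques

For an interval $A$ of times, let $V_A^{ij}(x)$ be the probability of emitting $x$ during $A$ and ending in state $j$, starting from state $i$. We build a short list of explicit distributions, called a *dictionary*, whose span nearly contains all $k^2$ of these functions. Extending $A$ by one symbol multiplies the size of a dictionary by $q$, so we must repeatedly compress it.

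In [LL22], compression uses the matrix $\sum_i w_i\mu_i^{\otimes s}(\mu_i^{\otimes s})^\top$. It is a sum of positive semidefinite terms, so its range contains every component. The matrix of correlations between the past and future of an HMM has no such property, and its range can miss functions that matter later. We replace positivity with two steps.

**Random boundaries make everything visible.** In both models we can access a function $F=u^\top V_Av$ in which the vectors $u$ and $v$ are random. For all $u$ and $v$, this function has rank at most $k$ across every cut of $A$. Hence, at a generic point, its derivative in $v_j$ is tangent to a manifold of tensor trains.

The tangent space is spanned by products of a left slice of $F$, one free symbol, and a right slice of $F$. It has polynomial dimension and depends on $F$ alone. A second derivative, in $u_i$, gives $V_A^{ij}$. We prove a quantitative version of this argument that assumes nothing about singular values.

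**Errors can be corrected.** The quantitative argument turns an error $\beta$ into an error of roughly $\beta^{c}$, for a small constant $c$. We cannot afford this at each of $n$ lengths.

Suppose, however, that all shorter intervals are approximated to error $\lambda$. A telescoping identity then combines a bounded number of these approximations into one with error $(2n\lambda)^r$, for any constant $r$. This increases the dictionary size only polynomially, and by an amount independent of $\lambda$. We therefore regain the original accuracy at every length.

### 1.3 Related work

Diakonikolas and Kane [DK25] developed the method of [LL22] into a general tool for positive combinations of tensor powers. Do and Dao [DD26] gave polynomial-time density estimation for mixtures of identical spherical Gaussians.

For HMMs, Mossel and Roch [MR06] and Hsu, Kakade and Zhang [HKZ12] assume well-conditioned emission matrices, which forces $q\ge k$. Generic identifiability holds with smaller alphabets [AMR09, HGKD16], and efficient algorithms exist under structural conditions on the transitions [SKLV17]. Deterministic probabilistic automata can be learned when their states are distinguishable [RST98, CT04].

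The closest result is that of Bhaskara, Chen, Perreault and Vijayaraghavan [BCPV19], who build on [BCMV14]. They recover the parameters of smoothed HMMs in polynomial time when the observations have dimension $k^{\Omega(1)}$, under further conditions on the transitions. Our goal is weaker, but it is reached for every alphabet size. Liu and Moitra [LM25], following [KKMZ23], learn worst-case HMMs given conditional queries, whereas we use only independent samples.

Several of our ingredients are classical. The form of the tangent space to tensor trains is standard [HRS12]. Claim 4.1 is in the spirit of Wegner's estimate [Weg81], and Lemma 5.1 iterates a discrete Duhamel formula. Claim 6.1 adapts the barycentric spanners of [AK08], which were used for distribution learning in [CM19, KKMZ23, LM25]. The change of variables in Section 9 is a Doob transform.

## 2 Formal Problem Setup and Our Results

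A distribution is *explicit* if it can be sampled and evaluated in polynomial time. To *learn* a distribution to accuracy $\varepsilon$ means to output, from independent samples, an explicit distribution within total variation distance $\varepsilon$. The algorithm knows the numerical parameters in each theorem. Success probabilities are over the perturbation, the samples and the algorithm's coins.

### 2.1 Time-Varying Models

The model is given by a start distribution $\pi$, stochastic $k\times k$ matrices $T_2,\dots,T_n$, and emission distributions $O_t(i,\cdot)$ on $[q]$. We draw $S_1\sim\pi$, then $S_t\sim T_t(S_{t-1},\cdot)$ for $t\ge2$, and $X_t\sim O_t(S_t,\cdot)$.

**Theorem 2.1.** *Fix $\pi,T_2,\dots,T_n$ such that $\Pr[S_t=i]\ge p$ for all $t$ and $i$. Let the distributions $O_t(i,\cdot)$ be random and independent over $(t,i)$, and suppose that each $O_t(i,1)$ has density at most $\phi$. Then with probability at least $1-\delta$, the law of $X_1\cdots X_n$ can be learned to accuracy $\varepsilon$ in time $\mathrm{poly}(n,k,q,\phi,1/p,1/\varepsilon,1/\delta)$.*

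**Corollary 2.2.** *Take any model. Replace $\pi$ and each row of each $T_t$ by $(1-\sigma)$ times itself plus $\sigma$ times the uniform distribution. Replace each $O_t(i,\cdot)$ by $(1-\sigma)$ times itself plus $\sigma$ times an independent uniform point of the simplex. Then Theorem 2.1 applies with $p=\sigma/k$ and $\phi=q/\sigma$.*

Indeed, a coordinate of a uniform point of the simplex has density at most $q-1$.

### 2.2 Terminating Models

Now $\pi$ is a subprobability vector, $T$ is a substochastic matrix, and $O(i,\cdot)$ is a distribution on $[q]$. The chain starts in state $j$ with probability $\pi_j$. In state $i$ it emits a symbol from $O(i,\cdot)$ and then moves to $j$ with probability $T_{ij}$. At the start and after each emission, it stops with the remaining probability.

**Theorem 2.3.** *Take any terminating model and $\sigma\in(0,1)$. Replace each entry $z$ of $\pi$ and $T$ by $(1-\sigma)z+\sigma U/(2k)$, with an independent uniform $U\in[0,1]$ for each entry. Then with probability at least $1-\delta$, the law of the output string can be learned to accuracy $\varepsilon$ in time $\mathrm{poly}(k,q,1/\sigma,1/\varepsilon,1/\delta)$.*

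### 2.3 Organization

Section 3 defines a deterministic condition called visibility, and Section 4 shows how random boundary vectors produce it. Sections 5–7 show that it suffices for learning. Sections 8 and 9 prove the two main theorems.

## 3 Preliminaries

For a function $f$ on a finite set, write $\|f\|=\sum_x|f(x)|$. Operator norms are with respect to this norm unless marked otherwise. A *test* is a function with values in $[-1,1]$, and $\langle f,g\rangle=\sum_xf(x)g(x)$. We write $\mathbf 1_y$ for the point mass at $y$.

**Definition 3.1 (Spanning).** A family $\{D_\ell\}$ *spans $H$ with error $\beta$ and cost $\Lambda$* if $\|H-D_\theta\|\le\beta$ for some $D_\theta=\sum_\ell\theta_\ell D_\ell$ with $\|\theta\|_1\le\Lambda$.

Changing each of $r$ functions of norm at most $1$ by at most $\beta$ changes their tensor product by at most $(1+\beta)^r-1$.

**Definition 3.2 (Chain).** A *chain* assigns nonnegative $k\times k$ matrices $V_t(y)$, $y\in[q]$, to each of at most $n$ consecutive positions $t$. We require that $\sum_yV_t(y)$ have row sums at most $1$. For an interval $A=[a,b]$, put $V_A(x)=V_a(x_a)\cdots V_b(x_b)$, and put $V_\emptyset=I$.

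For a matrix-valued function $G$ with entries $G^{ij}$, let $\|G\|=\max_i\sum_j\|G^{ij}\|$. This norm is submultiplicative for products over adjacent intervals, and $\|V_A\|\le1$.

A *probe* on $A$ is a function $F_A=u^\top V_Av$ with $u\ge0$, $\|u\|_1\le1$ and $v\in[0,1]^k$. In particular $\|F_A\|\le1$.

We have *query access* to $F$ if we can estimate $\langle F,g\rangle$ to inverse polynomial accuracy for efficiently computable tests $g$. All our estimates are averages of bounded variables over fresh samples, and there are polynomially many of them. By Hoeffding's inequality they are all accurate except with probability $\delta/4$. We assume below that they are.

**Definition 3.3 (Atoms).** Let $F$ be a function on $[q]^A$, and let $B\subseteq A$ be a nonempty interval. For $g$ on $[q]^{A\setminus B}$, define
$$F[g](x_B)=\sum_{x'}F(x_B,x')\,g(x').$$
An *$F$-atom* is either a function $F[g]$ with $g$ a test, or a point mass at a single position. A *product of atoms* on $A$ is a tensor product of atoms whose intervals partition $A$.

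**Definition 3.4 (Visibility).** A chain, with one probe for each interval, is *$\gamma$-visible* if every $V_A^{ij}$ is spanned with error $\gamma$ and cost $\gamma^{-131}$ by products of at most $8$ atoms. Each of these must be an $F_{A'}$-atom for some $A'\subseteq A$.

We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm $1$. For a subspace of $\ell_1$, these functionals extend to tests by the Hahn–Banach theorem.

## 4 Visibility from Random Boundaries

In this section, functions live on $[q]^m$ with $m\le n$. For $1\le t<m$, let $F^{(t)}$ be $F$ viewed as a matrix with rows $x_{\le t}$ and columns $x_{>t}$. We say that $F$ has *width* at most $k$ if all these matrices have rank at most $k$.

### 4.1 One Random Parameter

**Claim 4.1.** *Let $F=F_0+wG$, where $F_0$ and $G$ are fixed, $G$ has width at most $k$, and $w$ has density at most $\phi$. With probability at least $1-4nk^2\phi\eta/\tau$, the following holds for all $t$ and all tests $f,g$:*
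$$\|f^\top F^{(t)}\|\le\eta\ \text{ and }\ \|F^{(t)}g\|\le\eta\quad\Longrightarrow\quad|f^\top G^{(t)}g|\le\tau.\tag{1}$$

*Proof.* Fix $t$ and let $\rho=2k\eta/\tau$. Suppose that (1) fails at $k+1$ values $w_0,\dots,w_k$ with pairwise distances at least $\rho$. Let $M_s$ be the matrix $F^{(t)}$ at $w=w_s$, and let $f_s,g_s$ witness the failure. For $s\ne s'$,
$$|w_s-w_{s'}|\cdot|f_s^\top G^{(t)}g_{s'}|=|f_s^\top M_sg_{s'}-f_s^\top M_{s'}g_{s'}|\le2\eta.$$
So the matrix $(f_s^\top G^{(t)}g_{s'})_{s,s'}$ has off-diagonal entries at most $\tau/k$ and diagonal entries larger than $\tau$, in absolute value. It is strictly diagonally dominant and thus has rank $k+1$, a contradiction.

The bad values of $w$ are therefore covered by $k$ intervals of length $2\rho$. A union bound over $t$ finishes the proof. ∎

### 4.2 An Approximate Tangent Space

**Claim 4.2.** *For a matrix $M$ of rank at most $k$ and any $\eta>0$, there is a linear map $L$ such that:*

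1. *$\|L\|\le k$;*
2. *$\|(I-L)Mg\|\le\eta\|g\|_\infty$ for all $g$;*
3. *for every $h$, we have $Lh=Mg$ for some $g$ with $\|g\|_\infty\le k^2\|h\|/\eta$.*

*Proof.* Let the columns of $\mathsf A$ and $\mathsf B$ be Auerbach bases of the column and row spaces of $M$. Let the columns of $\mathsf A_*$ and $\mathsf B_*$ be the dual tests. Write $M=\mathsf AC\mathsf B^\top$. Let $\Pi$ project onto the left singular vectors of $C$ with singular value above $\eta/k$, and set $L=\mathsf A\Pi\mathsf A_*^\top$.

Each of the norms $\|\mathsf A\|_{2\to1}$, $\|\mathsf A_*^\top\|_{1\to2}$, $\|\mathsf B^\top\|_{\infty\to2}$ and $\|\mathsf B_*\|_{2\to\infty}$ is at most $\sqrt k$. This gives the first property. The second follows from $(I-L)M=\mathsf A(I-\Pi)C\mathsf B^\top$. For the third, take $g=\mathsf B_*C^+\Pi\mathsf A_*^\top h$, where $C^+$ is the pseudoinverse. ∎

**Lemma 4.3.** *Suppose that $F$ and $G$ have width at most $k$, that $\|G\|\le1$, and that (1) holds with $\eta,\tau\le1$. Then $G$ is spanned with error $22nk^5\tau$ and cost $2nk^5q^2/(\eta\tau)^2$ by the functions*
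$$F[g]\otimes\mathbf 1_y\otimes F[f].$$
*Here $\mathbf 1_y$ sits at some position $t$, and the outer factors are atoms on $[1,t-1]$ and $[t+1,m]$. A factor on an empty interval is omitted.*

*Proof.* For $1\le t<m$, let $L_t$ and $R_t$ be the maps from Claim 4.2 for $F^{(t)}$ and its transpose. They act on the positions $\le t$ and $>t$ respectively, and we extend them by the identity on the other positions. Define $L'_t$ and $R'_t$ in the same way, with $\eta'=\eta\tau/q$ in place of $\eta$. Put $L_0=L'_0=R'_m=I$ and $L_m=0$.

We first show that, for $1\le t<m$,
$$\|(I-L_t)(I-R_t)G\|\le4k^3\tau.\tag{2}$$
For tests $f_0$ and $g_0$, the functions $(I-L_t)^\top f_0/(2k)$ and $(I-R_t)^\top g_0/(2k)$ are tests that satisfy the hypothesis of (1). So the matrix $Y=(I-L_t)G^{(t)}(I-R_t)^\top$ satisfies $|f_0^\top Yg_0|\le4k^2\tau$. It has rank at most $k$. Expanding its columns in an Auerbach basis gives (2).

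Next we compare neighboring cuts. Fixing $x_t=y$ in $F^{(t)}g$ gives $F^{(t-1)}(\mathbf 1_y\otimes g)$. Summing over $y$ and using properties 2 and 3, we get
$$\|(I-L'_{t-1})L_s\|\le q\eta'k^2/\eta=k^2\tau\qquad\text{for }s\in\{t-1,t\}.\tag{3}$$
Symmetrically, $\|(I-R'_t)R_s\|\le k^2\tau$ for $s\in\{t-1,t\}$ with $1\le s\le t<m$.

Let $X_t=(I-L_t)G$ and $Z_t=X_t-X_{t-1}=(L_{t-1}-L_t)G$. Then $G=\sum_{t=1}^mZ_t$, and $\|X_t\|,\|Z_t\|\le2k$. By (3),
$$\|(I-L'_{t-1})Z_t\|\le2k^2\tau.$$
For $t<m$ and $s\in\{t-1,t\}$, either $X_s=X_0=0$, or (2) shows that $X_s$ is within $4k^3\tau$ of $R_sX_s$. Hence
$$\|(I-R'_t)X_s\|\le2k\cdot4k^3\tau+k^2\tau\cdot2k\le10k^4\tau.$$
This gives $\|(I-R'_t)Z_t\|\le20k^4\tau$, which also holds trivially for $t=m$. Combining the two bounds,
$$\|Z_t-L'_{t-1}R'_tZ_t\|\le2k^2\tau+k\cdot20k^4\tau\le22k^5\tau.$$

Finally,
$$L'_{t-1}R'_tZ_t=\sum_xZ_t(x)\,(L'_{t-1}\mathbf 1_{x_{<t}})\otimes\mathbf 1_{x_t}\otimes(R'_t\mathbf 1_{x_{>t}}).$$
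By property 3, this is a combination of the required functions with cost at most $2k(k^2/\eta')^2$. Summing over $t$ completes the proof. ∎

### 4.3 Two Random Boundaries

**Lemma 4.4.** *Let $G=V_AY$, where $Y$ is a constant matrix with $\|Y\|\le1$. Let $u$ and $v$ be random vectors with $u\ge0$, $\|u\|_1\le1$ and $v\in[0,1]^k$. Suppose that their $2k$ coordinates are independent, with densities at most $\phi$. Put*
$$F=u^\top Gv,\qquad\kappa=8nk^4\phi/\delta,\qquad K=(22nk^5)^5q^2\kappa^2.$$
*Fix $0<\alpha\le1/K$. With probability at least $1-\delta$, every $G^{ij}$ is spanned with error $4\alpha$ and cost $\alpha^{-65}$ by products of at most $7$ $F$-atoms.*

*Proof.* Let $H_j=u^\top Ge_j$. The functions $F$, $H_j$ and $G^{ij}$ have width at most $k$ and norm at most $1$. Moreover, $F$ is affine in $v_j$ with slope $H_j$, and $H_j$ is affine in $u_i$ with slope $G^{ij}$.

For $a\le1/K$, apply Claim 4.1 and Lemma 4.3 with $\tau=a/(22nk^5)$ and $\eta=\tau/\kappa$. They give error $a$ and cost at most $Ka^{-4}\le a^{-5}$, except with probability $\delta/(2k^2)$. We use this for each pair $(F,H_j)$ with $a=\alpha^6$, and for each pair $(H_j,G^{ij})$ with $a=\alpha$. With probability at least $1-\delta$ we obtain both of the following:

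- Each $H_j$ is within $\alpha^6$ of a combination $\widetilde H_j$ of products of at most three $F$-atoms, with cost $\alpha^{-30}$.
- Each $G^{ij}$ is within $\alpha$ of a combination of functions $H_j[g]\otimes\mathbf 1_y\otimes H_j[f]$, with cost $\alpha^{-5}$.

Replace $H_j$ by $\widetilde H_j$ in the second combination. Contracting against a test does not increase norms, so the added error is at most $3\alpha^6\cdot\alpha^{-5}=3\alpha$.

It remains to see what happens to a product of $F$-atoms when we contract a suffix or prefix against a test. Atoms inside the contracted part have norm at most $1$, so they can be absorbed into the test. An atom $F[g]$ that straddles the boundary becomes $F[g\otimes g']$ for some test $g'$, which is again an atom. If no atom straddles the boundary, we are left with a scalar in $[-1,1]$.

Thus every resulting term has at most $3+1+3$ atoms, and the cost is at most $\alpha^{-5}\cdot\alpha^{-60}$. ∎

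## 5 Self-Correction

**Lemma 5.1.** *Let $J$ be an interval. Suppose that $\|\widetilde V_B-V_B\|\le\lambda$ for every nonempty interval $B\subseteq J$. For each $r\ge1$, there is a function $W$ with $\|V_J-W\|\le(2n\lambda)^r$ that is a signed sum of at most $(3n)^r$ matrix products along $J$. Each product has at most $r$ factors $\widetilde V_B$ and at most $r-1$ single-position factors $V_t$.*

*Proof.* Write $J=[a,b]$ and $\widetilde V_\emptyset=I$. Define
$$\Delta_{s,t}=\widetilde V_{[s,t-1]}V_t-\widetilde V_{[s,t]},$$
so that $\|\Delta_{s,t}\|\le2\lambda$. Telescoping the products $\widetilde V_{[s,t]}V_{[t+1,b]}$ over $t$ gives, for $a\le s\le b+1$,
$$V_{[s,b]}=\widetilde V_{[s,b]}+\sum_{t=s}^b\Delta_{s,t}V_{[t+1,b]}.$$
Set $W_s^{(0)}=0$ and
$$W_s^{(r)}=\widetilde V_{[s,b]}+\sum_{t=s}^b\Delta_{s,t}W_{t+1}^{(r-1)}.$$
Subtracting the two displays and using induction, we get $\|V_{[s,b]}-W_s^{(r)}\|\le(2n\lambda)^r$.

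The function $W_s^{(1)}$ is a single factor. Each later round turns at most $z$ terms into at most $1+2nz$ terms, and adds at most one factor of each kind. Take $W=W_a^{(r)}$. ∎

## 6 Implicitly Estimating the Atoms

Through Section 7, fix
$$N=(4qk^2n^4)^{1260},\qquad0<\gamma\le N^{-32},\qquad\beta=\gamma^{133},\qquad\Lambda=\beta^{-140}.$$
A *dictionary* for $A$ is a list $\mathcal D_A$ of at most $N$ explicit distributions that spans every $V_A^{ij}$ with error $\beta$ and cost $\Lambda$. The point of this section is that dictionaries let us estimate atoms with error $N^{O(1)}\beta$. The cost $\Lambda$ affects only the running time.

### 6.1 Finding Tests

**Claim 6.1.** *Given a list $\mathcal D$ of at most $s$ explicit distributions and $\zeta\in(0,1)$, we can find tests $g_1,\dots,g_s$ in polynomial time with the following property. If $\mathcal D$ spans $H$ with error $\xi$ and cost $\xi/\zeta$, then*
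$$\|H\|\le3s\max_l|\langle H,g_l\rangle|+7s\xi.\tag{4}$$

*Proof.* By repeating elements, assume that $\mathcal D$ has exactly $s$ of them. For a test $g$, let $z(g)=(\langle D_\ell,g\rangle)_\ell$. By sampling, we can compute $\hat z(g)\in[-1,1]^s$ within $\zeta/(2s)$ of $z(g)$ in each coordinate.

We maintain an invertible matrix $Z$, starting from $\zeta I$. Let $\theta^l$ be row $l$ of $Z^{-1}$. Replacing column $l$ of $Z$ by a vector $z$ multiplies the determinant by $\langle\theta^l,z\rangle$. For each $l$, we try the candidates $\zeta e_1,\dots,\zeta e_s$ and $\hat z(\operatorname{sign}D_{\theta^l})$. We make a replacement whenever it at least doubles $|\det Z|$. Since $|\det Z|\le s^{s/2}$, this stops after at most $s\log_2(s/\zeta)$ replacements.

At the end, the first $s$ candidates show that $\|\theta^l\|_1\le2s/\zeta$. The last candidate then shows that $\|D_{\theta^l}\|\le3$. Output the tests behind the columns of $Z$, padded with zero tests.

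Every $\theta$ equals $\sum_l\langle\theta,Z_l\rangle\theta^l$, where $Z_l$ is column $l$. Therefore
$$\|D_\theta\|\le3s\Big(\max_l|\langle D_\theta,g_l\rangle|+\zeta\|\theta\|_1\Big).$$
Applying this to the combination that approximates $H$ gives (4). ∎

By the *tests of a dictionary* we mean these tests for $s=N$ and $\zeta=\beta/\Lambda$.

### 6.2 Fitting a Distribution

**Lemma 6.2.** *Suppose that we have dictionaries for all prefixes of $B$, including $B$ itself. Given query access to $H=\sum_{ij}c_{ij}V_B^{ij}$ with all $c_{ij}\in[0,1]$, we can find an explicit distribution $Q$ with*
$$\big\|H-\|H\|\,Q\big\|\le N^2\beta.$$

*Proof.* Let $H_t$ be the marginal of $H$ on the prefix that ends at $t$. It has the same form as $H$, with coefficients in $[0,1]$. So the dictionary of that prefix spans it with error $k^2\beta$ and cost $k^2\Lambda$.

For the tests $g_l$ of that dictionary, estimate $\langle H_t,g_l\rangle$ to within $\beta$ and each $\langle D_\ell,g_l\rangle$ to within $\beta/\Lambda$. By linear programming, find $\theta$ with $\|\theta\|_1\le k^2\Lambda$ for which every estimated value of $|\langle H_t-D_\theta,g_l\rangle|$ is at most $3k^2\beta$. Such a $\theta$ exists by the previous paragraph.

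The true values are then at most $5k^2\beta$. Write $\widehat H_t=D_\theta$. Applying (4) to $H_t-\widehat H_t$ with $\xi=2k^2\beta$ gives
$$\|H_t-\widehat H_t\|\le29Nk^2\beta.$$

Let $Q(x_t\mid x_{<t})$ be proportional to the positive part of $\widehat H_t(x_{<t},x_t)$, or uniform if that part vanishes. Round each conditional distribution to dyadic rationals, changing it by at most $\beta$.

Nonnegative vectors $h,h'$ satisfy $\|h\|\cdot\big\|h/\|h\|-h'/\|h'\|\big\|\le2\|h-h'\|$. When $h'=0$, this holds with any distribution in place of $h'/\|h'\|$. Now replace the conditionals of $H$ by those of $Q$, one at a time, starting from the last. The total change is at most $n(58Nk^2\beta+k\beta)\le N^2\beta$. ∎

### 6.3 Compression

**Lemma 6.3.** *Let $B\subseteq A$. Suppose that we have query access to the probe $F=F_A$, and dictionaries for all subintervals of $A$. Then we can find a list $\mathcal U_{B,A}$ of $2k^2$ explicit distributions that spans every atom $F[g]$ on $B$ with error $N^7\beta$ and cost $N^4$.*

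*Proof.* Let $B^-$ and $B^+$ be the parts of $A$ before and after $B$. Put $C^{ij}=(u^\top V_{B^-})_i\otimes(V_{B^+}v)_j$. Then $\|C^{ij}\|\le1$ and
$$F[g]=\sum_{ij}\langle C^{ij},g\rangle\,V_B^{ij}.\tag{5}$$

We first reduce to polynomially many tests. The list $\mathcal D_{B^-}\otimes\mathcal D_{B^+}$, where $\mathcal D_\emptyset=\{1\}$, spans each $C^{ij}$ with error $3k\beta$ and cost $k\Lambda^2$. Apply Claim 6.1 to it with $s=N^2$ and $\zeta=\beta/\Lambda^2$. The resulting tests satisfy, for all $c$,
$$\Big\|\sum c_{ij}C^{ij}\Big\|\le3N^2\max_l\Big|\sum c_{ij}\langle C^{ij},g_l\rangle\Big|+21kN^2\beta\|c\|_1.$$
For any test $g$, the left side is at least $\sum c_{ij}\langle C^{ij},g\rangle$. By the separating hyperplane theorem, there is a function $g_y=\sum_ly_lg_l$ with
$$\|y\|_1\le3N^2,\qquad|\langle C^{ij},g-g_y\rangle|\le21kN^2\beta\ \text{ for all }i,j.$$
By (5), $\|F[g-g_y]\|\le N^3\beta$.

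Next we reduce to $k^2$ tests. Let $f_1,\dots,f_N$ be the tests of $\mathcal D_B$. By (5), the matrix $\Gamma_{l'l}=\langle F,f_{l'}\otimes g_l\rangle$ has rank at most $k^2$. Estimate it to within $\beta$ in spectral norm. An approximate singular value decomposition then gives vectors $z_1,\dots,z_{k^2}$ such that $\Pi=\sum_sz_sz_s^\top$ satisfies
$$0\preceq\Pi\preceq I,\qquad\|\Gamma(I-\Pi)\|_{2\to2}\le3\beta.$$
Put $y'=(I-\Pi)y$. Then $\|g_{y'}\|_\infty\le3N^3$, and $|\langle F[g_{y'}],f_{l'}\rangle|\le9N^2\beta$ for all $l'$. By (5), we may apply (4) with $\xi=3k^2N^3\beta$. This gives $\|F[g_{y'}]\|\le N^5\beta$.

Finally, each $h_s=g_{z_s}/N$ is a test. Let $h_s^\pm$ be its positive and negative parts. Then
$$F[g_{\Pi y}]=\sum_sN\langle z_s,y\rangle\big(F[h_s^+]-F[h_s^-]\big),$$
and this combination has cost at most $6kN^3\le N^4$. Each $F[h_s^\pm]$ has mass at most $1$ and satisfies the hypothesis of Lemma 6.2.

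Let $\mathcal U_{B,A}$ consist of the $2k^2$ distributions fitted to these functions. They do not depend on $g$. The total error is at most $(N^3+N^5+N^6)\beta\le N^7\beta$. ∎

## 7 Putting Everything Together

> **Algorithm 1: Build Dictionaries**
>
> For each interval $A$, in order of increasing length:
>
> 1. Let $\mathcal D_A$ consist of all tensor products on $A$ with at most $1260$ factors. Each factor is a point mass at one position, or a member of some $\mathcal U_{B,A'}$ with $B\subseteq A'\subsetneq A$.
> 2. For each interval $B\subseteq A$, compute $\mathcal U_{B,A}$ using Lemma 6.3.

**Lemma 7.1.** *Suppose that the chain is $\gamma$-visible and that we have query access to its probes. Then Algorithm 1 computes a dictionary for every interval, in time $\mathrm{poly}(1/\gamma,\log(1/\delta))$.*

*Proof.* There are at most $nq+2k^2n^4$ possible factors, so $|\mathcal D_A|\le N$. We prove the spanning property by induction on the length of $A=[a,b]$. For length one, the point masses suffice.

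Otherwise, take any interval $B\subseteq J=[a,b-1]$. Approximate $V_B^{ij}$ as in Definition 3.4. Then replace each atom that is not a point mass by its approximation from Lemma 6.3, and call the result $\widetilde V_B^{ij}$. Its error is at most
$$\gamma+\gamma^{-131}\cdot16N^7\beta\le2\gamma.$$
It is a combination of products of at most $8$ allowed factors, with cost at most $\gamma^{-131}N^{32}\le\gamma^{-132}$.

Apply Lemma 5.1 with $\lambda=2k\gamma$ and $r=140$. Since $4nk\le\gamma^{-1/32}$,
$$\|V_A-WV_b\|\le(4nk\gamma)^{140}\le\gamma^{135}\le\beta.$$
Now expand the entries of $WV_b$. Each matrix product has at most $2r$ factors, and each $V_t^{ij}$ is a combination of point masses with cost at most $1$. So every term has at most $9r=1260$ allowed factors, and the total cost is at most $(3nk^2\gamma^{-132})^{140}\le\Lambda$. This completes the induction. The algorithm never needs to find these coefficients.

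It remains to check that the nested definitions can be evaluated efficiently. A member of $\mathcal U_{B,A}$ is defined through the dictionaries of prefixes of $B$. Those dictionaries use only members defined on strictly shorter intervals.

Given $x$, we tabulate every stored distribution on an interval $[s,t]$ at the $q$ points $(x_s,\dots,x_{t-1},y)$. We proceed in order of increasing length, treating dictionary elements before fitted distributions on the same interval. Every entry is computed from earlier entries, and the table has polynomial size. Sampling proceeds one symbol at a time in the same way. Since the conditionals in Lemma 6.2 are rounded, all values have polynomial bit length. ∎

## 8 Learning Time-Varying Models

*Proof of Theorem 2.1.* We may assume $n\ge3$. On positions $2,\dots,n-1$, use the chain
$$V_t(y)^{ij}=T_t(i,j)\,O_t(j,y).$$
For $A=[a,b]$, let
$$F_A(x)=\Pr[X_{a-1}=1,\ X_A=x,\ X_{b+1}=1].$$
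Samples give query access to this function. It is a probe, because
$$F_A=u^\top V_AT_{b+1}v,\qquad u_i=\Pr[S_{a-1}=i]\,O_{a-1}(i,1),\qquad v_j=O_{b+1}(j,1).$$
The coordinates of $u$ and $v$ are independent of each other and of $V_A$. Their densities are at most $\phi/p$.

Let $K$ be as in Lemma 4.4, for density bound $\phi/p$ and failure probability $\delta/(4n^2)$. Set
$$\gamma=\min\{N^{-32},\,1/K,\,\varepsilon/q^2\}.$$
Apply that lemma to every interval, with $Y=T_{b+1}$ and $\alpha=\gamma^2$. With probability at least $1-\delta/4$, every entry of every $V_AT_{b+1}$ is spanned with error $4\gamma^2$ and cost $\gamma^{-130}$ by products of at most $7$ atoms.

For $a<b$ we have
$$V_{[a,b]}^{ij}=(V_{[a,b-1]}T_b)^{ij}\otimes O_b(j,\cdot),$$
and the last factor is a convex combination of point masses. For $a=b$, point masses suffice. So the chain is $\gamma$-visible, and Lemma 7.1 provides dictionaries.

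For each pair $y,y'$, the function $x\mapsto\Pr[X=yxy']$ is a combination of the $V_{[2,n-1]}^{ij}$ with coefficients in $[0,1]$. Fit a distribution $Q_{y,y'}$ to it using Lemma 6.2. Also estimate the law of $(X_1,X_n)$ to $\ell_1$ error $\varepsilon$ by a histogram.

Our output draws $(y,y')$ from the histogram, and then draws the middle of the string from $Q_{y,y'}$. Its $\ell_1$ error is at most $\varepsilon+q^2N^2\beta\le2\varepsilon$, so its total variation error is at most $\varepsilon$. ∎

## 9 Learning Terminating Models

Here the stopping probabilities are determined by $T$, so they do not directly provide an independent boundary vector. We obtain one by a change of variables that barely affects the law of the perturbation.

*Proof of Theorem 2.3.* Let $(\pi,T)$ be the perturbed parameters. The vector $\pi$ and each row of $T$ sum to at most $1-\sigma/2$. Put $\rho=\sigma\delta/(64k^3)$, and draw $h$ uniformly from $[1-\rho,1]^k$, independently of everything else. Define
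$$\pi'_j=\pi_jh_j,\qquad T'_{ij}=T_{ij}h_j/h_i.$$

Fix $h$. Each of the at most $2k^2$ entries is uniform on an interval of length $\sigma/(2k)$, and the rescaling moves its endpoints by at most $2\rho$. So the laws of $(\pi,T)$ and $(\pi',T')$ are within total variation distance $16k^3\rho/\sigma=\delta/4$. It therefore suffices to succeed with probability $1-\delta/2$ on the model $(\pi',T',O)$.

Let $v=(I-T)h$, so that $v\in[\sigma/4,1]^k$. The primed model stops after state $i$ with probability $v_i/h_i\ge\sigma/4$. Write $E(y)=\operatorname{diag}(O(\cdot,y))$. The factors $h_i$ cancel along each path, so the primed model outputs $x_0x_1\cdots x_m$ with probability
$$\pi^\top E(x_0)\,TE(x_1)\cdots TE(x_m)\,v.\tag{6}$$

Let $n=\lceil(4/\sigma)\ln(2/\varepsilon)\rceil$, and use the chain $V_t(y)=TE(y)$ on positions $1,\dots,n$. For $x\in[q]^A$, let $F_A(x)$ be the probability that the whole output is one arbitrary symbol followed by $x$. Samples give query access to $F_A$. By (6), it is the probe
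$$F_A=\pi^\top V_Av=2\pi^\top G_Ah,\qquad\text{where }G_A=V_A(I-T)/2.$$

Condition on $T$. The coordinates of $\pi$ and $h$ are independent, with densities at most $1/\rho$. Let $K$ be as in Lemma 4.4, for this density bound and failure probability $\delta/(4n^2)$. Set
$$\gamma=\min\{N^{-32},\,1/K,\,\sigma/(16k),\,\varepsilon/(2nq)\}.$$
Apply the lemma to every interval, with $Y=(I-T)/2$ and $\alpha=\gamma^2$. Atoms of $F_A/2$ are also atoms of $F_A$. So with probability at least $1-\delta/4$, every $G_A^{ij}$ is spanned with error $4\gamma^2$ and cost $\gamma^{-130}$ by products of at most $7$ $F_A$-atoms.

Now $V_A=2G_A(I-T)^{-1}$, and the entries of $(I-T)^{-1}$ lie in $[0,2/\sigma]$. Passing to $V_A$ thus multiplies the error and the cost by at most $4k/\sigma$. Hence the chain is $\gamma$-visible, and Lemma 7.1 provides dictionaries.

Replace every sample longer than $n+1$ by the empty string. This changes the law by at most $\varepsilon/2$ in total variation. Estimate the joint law of the length and the first symbol to $\ell_1$ error $\varepsilon/2$ by a histogram.

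For each length from $2$ to $n+1$ and each first symbol, (6) lets us fit the rest of the string using Lemma 6.2. Combining these fits with the histogram gives $\ell_1$ error at most $\varepsilon/2+nqN^2\beta\le\varepsilon$ for the truncated law. The overall total variation error is at most $\varepsilon$. ∎
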